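# PriceFlow: Tight Certification of Spectral Error Flow under Coordinated Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The vulnerable spectral risk of Li et al. is the spectral norm of a matrix that records how perturbations move probability from true options to wrong ones. Unlike accuracy, it is not a sum over examples, so an attacker can raise it by steering different examples toward the same competitors. We ask how well its largest attainable value can be computed. When each of $K$ option scores can move by at most $\varepsilon\ge1$, we give a convex certificate and an attack that agree within a factor $O(\sqrt{\min\{\varepsilon,\log K\}})$. Exactly solved targeted and untargeted attacks can instead fall short by a factor of order $e^{\varepsilon/2}$. Improving $\sqrt\varepsilon$ by more than a constant is NP-hard, even for a linear model. We also find the best approximation factor in three other settings: exactly $\sqrt n$ for hard confusion matrices with $n$ examples per class, $L^{1/2-o(1)}$ for $L$ candidate perturbations per example, and $\Theta(K^{1/4})$ when the model is accessed only through per-example attacks.

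## 1 Introduction

Robustness evaluation usually treats examples one at a time. This is exact for average and worst-class accuracy, since the strongest attack on a sample consists of the strongest attack on each example.

Spectral robustness measures do not have this property. Li et al. [1] collect margin-gated wrong-option probabilities into an error-flow matrix and penalize its spectral norm, the *vulnerable spectral risk* (VSR). This norm is large when many classes leak toward the same competitors, so the best perturbation of one example depends on the others. Their theory fixes the perturbation protocol, while their experiments also place the penalty inside the attack. This raises a question: **how large can a coordinated attacker make the spectral risk, and can that value be certified?**

Li et al. observe that a score shift of at most $\varepsilon$ changes a margin by at most $2\varepsilon$. For the spectral risk, there are two obvious ways to handle such a shift. Running the standard attacks gives a lower bound, and maximizing each matrix entry separately gives an upper bound. Both can be wrong by a factor exponential in $\varepsilon$.

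We introduce **PriceFlow**, which reduces this factor to $O(\sqrt\varepsilon)$. A convex program assigns a weight to every option and bounds the risk of all attacks. Heavy-tailed noise then turns the weights into prices, and every example is attacked using the same prices. Our contributions are the following.

- We formulate the worst-case spectral risk and show that the standard attacks determine it only up to a factor $\Theta(K^{1/4})$.
- We give a certificate and an attack that agree within $O(\sqrt{\min\{\varepsilon,\log K\}})$ under score bounds, for every safety buffer and gate temperature.
- We prove matching NP-hardness in $\varepsilon$, and matching upper and lower bounds for hard confusion matrices, finite perturbation sets and query access.

## 2 Methodology

### 2.1 Error Flow and Attack Formulation

Fix a model, $K\ge2$ options, a buffer $\gamma\ge0$ and a temperature $\kappa>0$. The sample $\{(x_r,y_r)\}_{r=1}^m$ has $m_j\ge1$ examples of class $j$. Write $m_{\max}=\max_jm_j$.

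**Definition 2.1 (Flow vector [1]).** For scores $s\in\mathbb R^K$ and a label $y$, let $p=\operatorname{softmax}(s)$ and $\Delta=s_y-\max_{k\ne y}s_k$. The gate is $g=\sigma((\gamma-\Delta)/\kappa)$, where $\sigma$ is the logistic function. The flow vector has entries $a_i=gp_i$ for $i\ne y$, and $a_y=0$.

**Definition 2.2 (Worst-case spectral risk).** Let $\mathcal A_r$ be the compact set of flow vectors that allowed perturbations of $x_r$ can produce or approach. An *attack* selects one $a_r\in\mathcal A_r$ for each $r$. Its error-flow matrix and the worst-case spectral risk are
$$
M_{ij}=\frac1{m_j}\sum_{r:y_r=j}a_{ri},\qquad \mathrm{VSR}^\star=\max_{\text{attacks}}\|M\|_2 .
$$
An algorithm *approximates within $F$* if it returns a number in $[\mathrm{VSR}^\star,\,F\cdot\mathrm{VSR}^\star]$.

The norm is convex, so replacing each $\mathcal A_r$ by its convex hull leaves $\mathrm{VSR}^\star$ unchanged. In particular, randomized perturbation rules give no larger value.

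**Definition 2.3 (Perturbation models).**

- In the *box* model, each score $s_k$ of example $r$ ranges freely over an interval $[\underline s_{rk},\overline s_{rk}]$. The boxes have *radius $\varepsilon$* if all intervals have length at most $2\varepsilon$.
- In the *list* model, $\mathcal A_r=\{0\}\cup\{e_i:i\in R_r\}$, where $R_r$ is the set of wrong predictions that the attacker can force. Here $M$ is the hard confusion matrix of [2, 3].
- In the *menu* model, $\mathcal A_r$ is an explicitly given finite set, such as the flows of several rewrites of a question.

### 2.2 Shared Prices and Standard Attacks

For a vector of *prices* $u\ge0$, define
$$
H_j(u)=\frac1{m_j}\sum_{r:y_r=j}\ \max_{a\in\mathcal A_r}\langle u,a\rangle .
$$
A nonnegative matrix has nonnegative top singular vectors. For fixed $u$, the attacker can maximize all coordinates of $M^\top u$ at once. Therefore
$$
\mathrm{VSR}^\star=\max_{u\ge0,\ \|u\|_2=1}\|H(u)\|_2. \tag{1}
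$$
The difficulty lies in finding the prices. The untargeted attack uses $u=\mathbf 1$, and the attack targeted at option $i$ uses $u=e_i$. Call their matrices $M^{(0)}$ and $M^{(i)}$, with ties broken arbitrarily.

**Proposition 2.4 (Standard attacks).** *For arbitrary sets $\mathcal A_r$,*
$$
\mathrm{VSR}^\star\le K^{1/4}\max_{0\le i\le K}\|M^{(i)}\|_2 .
$$
*For lists, also $\mathrm{VSR}^\star\le\sqrt{m_{\max}}\,\max_{i\ge1}\|M^{(i)}\|_2$.*

The proof is in Appendix A.1. Section 3 shows that these attacks can lose both factors, the first up to a constant.

### 2.3 Convex Certification and Randomized Prices

**Definition 2.5 (Example summary).** For a box with label $y$ and each $i\ne y$, put
$$
l_i=e^{\underline s_i-\underline s_y},\qquad h_i=e^{\overline s_i-\underline s_y},\qquad D=1+\sum_{k\ne y}l_k .
$$
Its baseline, capacities and largest gate are
$$
b_i=\frac{l_i}{D},\qquad c_i=\min\Big\{1,\frac{h_i-l_i}{D}\Big\},\qquad \bar g=\sigma\Big(\frac{\gamma+\ln\max_kh_k}{\kappa}\Big),
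$$
with $b_y=c_y=0$. For a list $R$, set $b=0$, $c=\mathbf 1_R$ and $\bar g=1$. The *effective number of competitors* is $L=\max\{1,\max_r\|c_r\|_1\}$.

Always $L\le K-1$. For boxes of radius $\varepsilon\ge1$, we have $c_i\le(e^{2\varepsilon}-1)b_i$ and $\|b\|_1\le1$. Hence
$$
\ln(1+L)\le\min\{2\varepsilon,\ln K\}. \tag{2}
$$

**Definition 2.6 (Certificate).** Let
$$
\mathrm{Cert}=\max_{t,z,X}\ \sum_{r=1}^m\frac{\bar g_r}{m_{y_r}}\sum_{i=1}^K\Big(b_{ri}\sqrt{z_{y_r}t_i}+\sqrt{c_{ri}X_{ri}t_i}\Big), \tag{3}
$$
where $t$ and $z$ are probability vectors on $[K]$, $0\le X_{ri}\le c_{ri}z_{y_r}$, and $\sum_iX_{ri}\le z_{y_r}$.

Each term is a multiple of a geometric mean of two variables. Thus (3) is a second-order cone program of size $O(mK)$. Given the summaries, it can be solved to any fixed relative accuracy in polynomial time.

**Definition 2.7 (Shared-price attack).** Take an optimizer of (3). Let $\xi_{ri}=X_{ri}/z_{y_r}$, with $0/0=0$. Draw independent uniform $U_1,\dots,U_K\in[0,1]$, once for the whole sample, and set
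$$
u_i=\sqrt{\frac{t_i}{U_i+1/L}}. \tag{4}
$$
An example with a nonempty list selects its option of highest price.

An example with a box sets its true score to $\underline s_y$ and forms
$$
T=\{i:\ c_i>0,\ U_i\le\rho_i\},\qquad \rho_i=\max\{\xi_i/c_i,\ 1/L\}.
$$
It sets the weight $\omega_i=e^{s_i-s_y}$ to $l_i+Dc_i$ for $i\in T$, and to $l_i$ for the other wrong options. Finally, for one $i^*\in\arg\max_ih_i$, it replaces $\omega_{i^*}$ by $\max\{\omega_{i^*},\min\{1,h_{i^*}\}\}$. This last move opens the gate.

**Theorem 2.8 (Certificate and matching attack).** *For boxes and for lists, the matrix $M$ of the shared-price attack satisfies*
$$
\mathrm{VSR}^\star\ \le\ \mathrm{Cert}\ \le\ \sqrt{C\ln(1+L)\ \mathbb E\|M\|_2^2}\ \le\ \sqrt{C\ln(1+L)}\ \mathrm{VSR}^\star,
$$
*with $C=150$ for boxes and $C=2$ for lists.*

By (2), the factor is $O(\sqrt{\min\{\varepsilon,\log K\}})$. It does not depend on $\gamma$, $\kappa$ or the sample size. Enlarging the sets $\mathcal A_r$ can only increase the risk, so the certificate is valid for any network with verified score intervals. The proof is in Appendix A.2.

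### 2.4 Optimality of the Approximation Factor

**Theorem 2.9 (Matching hardness).** *There are absolute constants $c,C'>0$ such that the following hold for all $\gamma\ge0$ and $\kappa>0$.*

1. *Fix integers $n,L\ge2$. For lists of size at most $L$ and $n$ examples per class, it is NP-hard to approximate $\mathrm{VSR}^\star$ within any $F$ satisfying*
$$
1\le F<\Big(\frac1n+\frac{C'}{\ln L}\Big)^{-1/2}.
$$
2. *For every sufficiently large integer $\varepsilon$, approximation within $c\sqrt\varepsilon$ is NP-hard for boxes of radius $\varepsilon$. This holds for the linear model $s(x)=x$ under $\ell_\infty$ perturbations, with every clean example classified correctly.*
3. *Under the exponential time hypothesis, no polynomial-time algorithm achieves a factor $o(\sqrt{\log K/\log\log K})$ for all lists, or for all boxes.*

Together with the upper bounds, this shows that, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time factor is $\Theta(\sqrt\varepsilon)$ for boxes and $\Theta(\sqrt{\min\{n,\log L\}})$ for lists. For fixed $n$ and unrestricted lists, the threshold is exactly $\sqrt n$.

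The reduction superimposes lists of many densities. Prices that encode a satisfying assignment do well at every density. For a formula far from satisfiable, the contributions of all densities together are bounded by a constant. Appendices A.3–A.5 contain the proof.

### 2.5 From Score Boxes to General Perturbations

Boxes let the attacker move each score separately. When the scores are tied together in an arbitrary way, the logarithmic guarantee fails. To state this, let a *price query* $(r,u)$ return a maximizer of $\langle u,a\rangle$ over $\mathcal A_r$. It models a perfect per-example attack with weights of our choice.

**Theorem 2.10 (General perturbations).**

1. *For menus of size at most $L$, a second-order cone program approximates $\mathrm{VSR}^\star$ within $\sqrt L$. For every $\delta\in(0,1/2)$ and all sufficiently large $L$, approximation within $L^{1/2-\delta}$ is NP-hard.*
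2. *Fix $d\ge1$ and let $K$ be sufficiently large. No randomized algorithm that sees the sets $\mathcal A_r$ only through $K^d$ price queries approximates within $K^{1/4}/(4d+6)$ with probability $2/3$ on all instances. This holds with one example per class.*

With $L$ choices per example, the threshold is therefore $\Theta(\sqrt{\log L})$ for hard predictions and $L^{1/2-o(1)}$ for probability flow. The second part shows that the first bound of Proposition 2.4 is optimal in order under query access. The proof is in Appendix B.

## 3 Worked Example

**Setup.** Take $K=2n^2$ options. Half are *source* classes. The others are *competitors*, divided into $n$ groups of size $n$. Every class has $n$ examples. The list of the $k$-th example of each source class is group $k$. Examples of competitor classes have empty lists.

**Attacks and bounds.** Only the $n^2\times n^2$ block from sources to competitors can be nonzero. Let the untargeted attack split evenly over each list. Let a targeted attack leave an example unchanged when it cannot reach the target.

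| Method | Nonzero entries | Worst-class flow | Spectral value |
|---|---|---|---|
| Untargeted | whole block, each $1/n^2$ | $1$ | $1$ |
| Best single target | one row, each $1/n$ | $1/n$ | $1$ |
| Shared prices | $n$ rows, each $1/n$ | $1$ | $\sqrt n$ |
| Certificate (3) | – | – | $\sqrt n$ |
| Entrywise upper bound | whole block, each $1/n$ | – | $n$ |

Shared prices, with a common tie-breaking order, select the same representative of each group for all classes. The certificate is exact, because Cauchy–Schwarz bounds (3) by
$$
\frac1n\sum_{j\text{ source}}\sqrt{z_j}\ \sum_{k=1}^n\sqrt{t(\text{group }k)}\le\sqrt n .
$$
The untargeted and shared-price attacks have the same accuracy on every class. Their spectral risks differ by a factor $\sqrt n=(K/2)^{1/4}$.

**The same gap for gated flow.** Take $n=\lfloor e^\varepsilon\rfloor$ and convert the lists to boxes as in Appendix A.5. The usual cross-entropy attacks now have unique optimizers, so tie-breaking plays no role.

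The untargeted attack raises all wrong scores and puts flow at most $1/n$ on each listed option. A targeted attack lowers every score except its target, and puts flow at most $e^{-\varepsilon}\le1/n$ on each other listed option. Unlisted options add at most $1/n$ to the norm. All these attacks therefore report at most $3$, while $\mathrm{VSR}^\star\in[\sqrt n/8,\,2\sqrt n]$ and the entrywise bound is at least $n/8$. Both obvious estimates are off by $\Omega(e^{\varepsilon/2})$.

## 4 Related Work

### 4.1 Spectral Measures of Robustness

Morvant et al. [2] bound the operator norm of the confusion matrix by PAC-Bayes methods. Jin et al. [3] regularize it for robust fairness, using adversarial examples that maximize a per-example loss. Zhu et al. [4] use a related penalty for long-tailed recognition. The gated matrix and the placement of its norm inside the attack are due to Li et al. [1].

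Standard robustness evaluation combines untargeted and targeted attacks [5, 6], and interval propagation supplies score boxes [7]. We know of no earlier approximation guarantee or hardness result for the worst-case value of these spectral measures.

### 4.2 Approximation of Nonnegative Matrix Norms

For a single nonnegative matrix, the $q\to p$ norm is efficiently computable when $q\ge p$ [8–11]. The substitution $t_i=u_i^2$ comes from this literature, and the first bound in Proposition 2.4 is an interpolation argument in the spirit of [12]. The maxima in (1) destroy the concavity that this substitution provides for a single matrix. Blondel and Nesterov [13] maximize the spectral *radius* over independently chosen nonnegative columns in polynomial time. Theorem 2.9 shows that the spectral *norm* behaves differently.

Our prices use the inverse-uniform scaling of precision sampling [14], and the analysis for lists uses exponential clocks [15]. The hardness proof starts from Feige's formulas [16] and the multiplicative game parameter of Dinur and Steurer [17]. Superimposing geometrically spaced densities is an idea from unique coverage [18]. Theorem 2.10 uses the PCP of Minzer and Zheng [19] and a hidden-set argument of the kind in [20]. The new ingredients are the program (3), its rounding through the softmax and gate, and the reduction in Appendix A.4.

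## 5 Conclusion

The spectral risk measured under an attack depends on how that attack coordinates its mistakes, and exact per-example attacks can miss most of it. Under score bounds, one convex program and one random price vector recover the worst case within $O(\sqrt\varepsilon)$. This order is optimal unless $\mathrm P=\mathrm{NP}$. It remains to be tested whether training against the certificate improves real models.

## A Proofs for Boxes and Lists

### A.1 Proof of Proposition 2.4

Let $v\ge0$ be a unit top right singular vector of an attack matrix $M$. Then
$$
\|M\|_2^2\le\|Mv\|_\infty\|Mv\|_1\le\max_i\|e_i^\top M\|_2\ \|\mathbf 1^\top M\|_2 .
$$
Entrywise, $e_i^\top M\le e_i^\top M^{(i)}$ and $\mathbf 1^\top M\le\mathbf 1^\top M^{(0)}$. The right side is thus at most $\sqrt K\,\|M^{(0)}\|_2\max_{i\ge1}\|M^{(i)}\|_2$, which proves the first claim.

For lists and a unit vector $u\ge0$, Jensen's inequality gives
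$$
\|H(u)\|_2^2\le\sum_j\frac1{m_j}\sum_{r:y_r=j}\sum_{i\in R_r}u_i^2=\sum_iu_i^2\sum_jM^{(i)}_{ij}.
$$
Every nonzero $M^{(i)}_{ij}$ is at least $1/m_{\max}$. Hence $\sum_jM^{(i)}_{ij}\le m_{\max}\sum_j(M^{(i)}_{ij})^2\le m_{\max}\|M^{(i)}\|_2^2$. Now apply (1). ∎

### A.2 Proof of Theorem 2.8

**Step 1: Enclosing the reachable flows.** We claim that every $a\in\mathcal A_r$ satisfies
$$
a\le\bar g_r(b_r+\zeta)\quad\text{for some }\zeta\text{ with }0\le\zeta\le c_r,\ \|\zeta\|_1\le1. \tag{5}
$$
For a list, take $\zeta=a$.

For a box, lowering the true score increases the gate and every wrong-option probability. We may therefore assume $s_y=\underline s_y$. Write $\omega_i=l_i+Dd_i$, where $0\le d_i\le(h_i-l_i)/D$. Then
$$
p_i=\frac{b_i+d_i}{1+\|d\|_1},\qquad g=\sigma\Big(\frac{\gamma+\ln\max_{k\ne y}\omega_k}{\kappa}\Big)\le\bar g. \tag{6}
$$
So $\zeta=d/(1+\|d\|_1)$ satisfies (5).

**Step 2: Validity of the certificate.** Fix any attack. Let $u',v'\ge0$ be unit top left and right singular vectors of its matrix, and let $\zeta_r$ be as in (5). The choice
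$$
t_i=(u'_i)^2,\qquad z_j=(v'_j)^2,\qquad X_{ri}=z_{y_r}\zeta_{ri}
$$
is feasible in (3). Since $\sqrt{c_{ri}\zeta_{ri}}\ge\zeta_{ri}$, its objective value is at least the norm of that matrix. Thus $\mathrm{VSR}^\star\le\mathrm{Cert}$.

From now on, use the optimizer and attack of Definition 2.7. We have
$$
\mathrm{Cert}=\sum_r\frac{\sqrt{z_{y_r}}}{m_{y_r}}\Phi_r,\qquad \Phi_r=\bar g_r\sum_i\big(b_{ri}+\sqrt{c_{ri}\xi_{ri}}\big)\sqrt{t_i}.
$$
The next two steps prove that every example satisfies
$$
\mathbb E\langle u,a_r\rangle\ge\Phi_r/\sqrt C. \tag{7}
$$

**Step 3: Rounding a list.** Let $\tau=\sum_{i\in R}t_i$. Cauchy–Schwarz gives $\Phi\le\sqrt\tau$, so we may assume $\tau>0$.

The variables $E_i=-\ln(1-U_i)\ge U_i$ are independent standard exponentials. Let $I$ minimize $E_i/t_i$ over those $i\in R$ with $t_i>0$. The minimum has mean $1/\tau$, and $\Pr(I=i)=t_i/\tau$. Since $|R|\le L$,
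$$
\mathbb E\,u_I^{-2}\le\mathbb E\frac{E_I}{t_I}+\frac1L\,\mathbb E\frac1{t_I}\le\frac2\tau .
$$
Jensen's inequality yields $\mathbb E\max_{i\in R}u_i\ge\mathbb Eu_I\ge\sqrt{\tau/2}$. This is (7) with $C=2$.

**Step 4: Rounding a box.** All selected weights lie in $[l_i,h_i]$, so the attack is feasible. If $h_{i^*}\le1$, its gate equals $\bar g$. Otherwise its gate is at least $\sigma(\gamma/\kappa)\ge1/2$. In both cases $g\ge\bar g/2$.

Write $c(T)=\sum_{i\in T}c_i$. Opening the gate increases $\|d\|_1$ by at most $1/D\le1$. For every $i$, therefore,
$$
1+\|d\|_1\le2+c(T)\le3+c(T\setminus\{i\}).
$$
By (6),
$$
\langle u,a\rangle\ge\frac{\bar g}2\sum_i\frac{(b_i+c_i\mathbf 1\{i\in T\})\,u_i}{3+c(T\setminus\{i\})}. \tag{8}
$$
In the $i$-th term, the numerator depends only on $U_i$ and the denominator is independent of $U_i$. Also
$$
\mathbb E\,c(T)\le\sum_i(\xi_i+c_i/L)\le2 .
$$
By Jensen's inequality, the reciprocal of each denominator has mean at least $1/5$.

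For $\rho\in[1/L,1]$, convexity gives
$$
\mathbb E\big[u_i\mathbf 1\{U_i\le\rho\}\big]=\sqrt{t_i}\int_0^\rho\frac{dx}{\sqrt{x+1/L}}\ge\frac{\rho\sqrt{t_i}}{\sqrt{\rho/2+1/L}}\ge\sqrt{\tfrac23\,\rho t_i}.
$$
Apply this with $\rho=1$ to the baseline terms of (8), and with $\rho=\rho_i$ to the others. Since $c_i\sqrt{\rho_i}\ge\sqrt{c_i\xi_i}$, we obtain $\mathbb E\langle u,a\rangle\ge\frac1{10}\sqrt{2/3}\,\Phi$. This is (7) with $C=150$.

**Step 5: Combining the examples.** By (4),
$$
\mathbb E\|u\|_2^2=\int_0^1\frac{dx}{x+1/L}=\ln(1+L).
$$
The vector $\sqrt z$ has unit norm. Summing (7) and applying Cauchy–Schwarz gives
$$
\frac{\mathrm{Cert}}{\sqrt C}\le\mathbb E\big[u^\top M\sqrt z\big]\le\mathbb E\big[\|u\|_2\|M\|_2\big]\le\sqrt{\ln(1+L)\ \mathbb E\|M\|_2^2}.
$$
Finally, $\|M\|_2\le\mathrm{VSR}^\star$ for every outcome. ∎

### A.3 A projection game with small operator norm

A *projection game* $G$ is a finite multiset $E$ of edges $e=(w_e,v_e,\pi_e)$. Here $w_e\in W$ and $v_e\in V$ are questions, and $\pi_e:\Sigma\to\Gamma$ maps answers to answers. Its value $\operatorname{val}(G)$ is the largest fraction of edges with $\pi_e(\alpha(w_e))=\beta(v_e)$, over all $\alpha:W\to\Sigma$ and $\beta:V\to\Gamma$.

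Expectations below refer to a uniform edge and its marginals. For $f:W\times\Sigma\to[0,\infty)$, define
$$
(Gf)(v,\beta)=\mathbb E_{e\mid v}\sum_{\alpha:\pi_e(\alpha)=\beta}f(w_e,\alpha),
$$
$$
\|Gf\|^2=\mathbb E_v\sum_\beta(Gf)(v,\beta)^2,\qquad |f|^2=\mathbb E_w\Big(\sum_\alpha f(w,\alpha)\Big)^2 .
$$
Let $\nu(G)=\sup_{f\ne0}\|Gf\|/|f|$. Since $\sum_\beta(Gf)(v,\beta)=\mathbb E_{e\mid v}\sum_\alpha f(w_e,\alpha)$, Jensen's inequality gives $\nu(G)\le1$.

We use the following result of Feige [16]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas (YES) from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses (NO).

The next lemma is the argument of Dinur and Steurer [17, Section 3] for expanding games. We prove the form that we need.

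**Lemma A.1.** *There is an integer $C_0\ge2$ with the following property. Given such a formula with $n_0$ clauses and an integer $\Lambda\ge1$, put $N=C_0\Lambda$. In time $n_0^{O(N)}$ one can construct a game $G$ such that:*

- *$|\Sigma|=7^N$, $\Gamma=\{0,1\}^N$, and the marginal on $W$ is uniform;*
- *the degree of every $v\in V$ divides $J=(15n_0)^N$;*
- *$\operatorname{val}(G)=1$ in the YES case, and $\nu(G)^2\le4^{-\Lambda}$ in the NO case.*

*Proof.* **Step 1: The base game.** Let $G_0$ join each clause to its three variables. An answer to a clause is one of its seven satisfying assignments, and $\pi_e$ reads off the variable. Obtain $G_1$ by adding three edges from each clause to one new question $*\in V$, with $\pi_e\equiv0$. In the YES case, $\operatorname{val}(G_1)=1$.

In the NO case, take $f$ with $|f|=1$. Write $f(w,\cdot)=\lambda_wf_0(w,\cdot)$, where each $f_0(w,\cdot)$ is a probability vector. Then $\mathbb E\lambda_w^2=1$. Put $\mu=\mathbb E\lambda_w\le1$.

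Each $(G_0f_0)(v,\cdot)$ is a probability vector, so
$$
\|G_0f_0\|^2\le\mathbb E_v\max_\beta(G_0f_0)(v,\beta)\le\operatorname{val}(G_0)\le1-\epsilon_0/3=:(1-\eta)^2,
$$
with $\eta\in(0,1)$. From $f\le\mu f_0+|\lambda-\mu|f_0$ and $\nu(G_0)\le1$, we get
$$
\|G_0f\|\le\min\big\{1,\ 1-\eta+\sqrt{1-\mu^2}\big\}.
$$
Moreover, $\|G_1f\|^2=\frac12\|G_0f\|^2+\frac12\mu^2$. If $1-\mu^2\ge\eta^2/4$, this is at most $1-\eta^2/8$. Otherwise $\|G_0f\|\le1-\eta/2$, and it is at most $1-\eta/4$. Hence $\nu(G_1)^2\le1-\eta^2/8$.

**Step 2: Products.** The product $G\otimes G'$ has pairs of edges as its edges. Given $f\ge0$ for the product, define
$$
f_{v',\beta'}(w,\alpha)=\big(G'f(w,\alpha,\cdot,\cdot)\big)(v',\beta'),\qquad \bar f_w=\sum_\alpha f(w,\alpha,\cdot,\cdot).
$$
Then
$$
\begin{aligned}
\|(G\otimes G')f\|^2&=\mathbb E_{v'}\sum_{\beta'}\|Gf_{v',\beta'}\|^2\le\nu(G)^2\,\mathbb E_{v'}\sum_{\beta'}|f_{v',\beta'}|^2\\
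&=\nu(G)^2\,\mathbb E_w\|G'\bar f_w\|^2\le\nu(G)^2\nu(G')^2|f|^2 .
\end{aligned}
$$
Choose $C_0\ge2$ with $(1-\eta^2/8)^{C_0}\le1/4$, and take $G=G_1^{\otimes N}$. The degrees on $V$ in $G_1$ are $5$ and $3n_0$, which gives the divisibility claim. ∎

### A.4 Hardness for lists

Let $G$ be the game of Lemma A.1, and let $q_k=4^k$ for $k=1,\dots,\Lambda$.

**Step 1: Random answer sets.** Identify $\Gamma$ with the field of size $2^N$. Since $N\ge2\Lambda$, we can fix a subset $\Gamma_k$ of density $1/q_k$ for each $k$. For uniform $(x,y)\in\Gamma^2$, let
$$
A=\{\beta:\ x\beta+y\in\Gamma_k\}.
$$
The events $\{\beta\in A\}$ are pairwise independent and have probability $1/q_k$. We write $A\sim k$ for this distribution.

**Step 2: The instances.** There is one competitor option for each $(w,\alpha)\in W\times\Sigma$. For an edge $e$ and a set $A$, define the list
$$
R(e,A)=\{(w_e,\alpha):\ \pi_e(\alpha)\in A\}.
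$$
It has at most $7^N$ elements.

For each $k$, each edge $e_0$ and each $(x,y)\in\Gamma^2$, create $q_k$ source classes. Let $v=v_{e_0}$, and let $A$ be the set determined by $(k,x,y)$. Each of these classes has $J$ examples. Their lists are $R(e,A)$, where $e$ runs through the edges at $v$, each repeated equally often. This is the *full instance*.

The *$n$-shot instance* replaces each source class by $J^n$ classes, one for every ordered $n$-tuple of its examples, with repetition allowed. In both instances, competitor classes have as many examples as source classes, all with empty lists.

For prices $u$ on the competitors, put
$$
u_w=u(w,\cdot),\qquad \phi(e,A)=\max_{i\in R(e,A)}u_i,
$$
where an empty maximum is $0$. Normalize $\mathbb E_w\|u_w\|_2^2=1$, so that $\|u\|_2^2=|W|$. Prices on source classes contribute nothing. By (1), the full instance has
$$
(\mathrm{VSR}^\star)^2=Z\max_u\Psi(u),\qquad \Psi(u)=\sum_{k=1}^\Lambda q_k\,\mathbb E_v\mathbb E_{A\sim k}\big(\mathbb E_{e\mid v}\phi(e,A)\big)^2,
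$$
where $Z=|E|4^N/|W|$. The $n$-shot instance has $(\mathrm{VSR}^\star)^2=ZJ^n\max_u\Psi_n(u)$. Here $\Psi_n$ replaces the squared inner mean by the expected square of an average over $n$ independent edges at $v$.

**Step 3: The YES case.** Let $\alpha^*,\beta^*$ satisfy every edge, and set $u(w,\alpha)=\mathbf 1\{\alpha=\alpha^*(w)\}$. Then $\phi(e,A)=\mathbf 1\{\beta^*(v)\in A\}$ for every edge at $v$. Each $k$ contributes $1$, so $\Psi(u)=\Psi_n(u)=\Lambda$.

**Step 4: One density in the NO case.** Fix $u$ and $q=q_k$. Let $\theta_w$ be the $q$-th largest entry of $u_w$, and let $S_q(w)$ be the sum of its $q$ largest entries. Put $f(w,\alpha)=(u(w,\alpha)-\theta_w)_+$. Then
$$
\sum_\alpha f(w,\alpha)=S_q(w)-q\theta_w,\qquad \phi(e,A)\le\theta_{w_e}+\sum_{\alpha:\pi_e(\alpha)\in A}f(w_e,\alpha).
$$
Averaging over the edges at $v$ gives
$$
0\le\mathbb E_{e\mid v}\phi(e,A)\le Y_v:=\mathbb E_{e\mid v}\theta_{w_e}+\sum_{\beta\in A}(Gf)(v,\beta).
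$$
By pairwise independence,
$$
\mathbb E_AY_v=\frac1q\,\mathbb E_{e\mid v}S_q(w_e),\qquad \operatorname{Var}_AY_v\le\frac1q\sum_\beta(Gf)(v,\beta)^2 .
$$
We have $|f|^2\le\mathbb E_wS_q(w)^2$ and $\nu(G)^2\le1/q$. Therefore
$$
q\,\mathbb E_v\mathbb E_AY_v^2\le\frac{\mathbb E_wS_q(w)^2}{q}+\|Gf\|^2\le\frac{2\,\mathbb E_wS_q(w)^2}{q}. \tag{9}
$$

**Step 5: Summing over densities.** Fix $w$ and sort $u_w$ in decreasing order. Then $S_{q_k}(w)/\sqrt{q_k}=\langle u_w,\psi_k\rangle$, where $\psi_k$ equals $q_k^{-1/2}$ on the first $q_k$ coordinates and $0$ elsewhere.

The Gram matrix of the $\psi_k$ has entries $2^{-|k-k'|}$. Its row sums, and hence its norm, are at most $3$. It follows that
$$
\sum_k\frac{S_{q_k}(w)^2}{q_k}\le3\|u_w\|_2^2 .
$$
Together with (9), this proves $\Psi(u)\le6$.

**Step 6: Finitely many examples per class.** For independent edges at $v$,
$$
\mathbb E\Big(\frac1n\sum_{i=1}^n\phi(e_i,A)\Big)^2\le\big(\mathbb E_{e\mid v}\phi\big)^2+\frac1n\,\mathbb E_{e\mid v}\phi^2 .
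$$
Bounding a squared maximum by a sum of squares gives $\mathbb E_{A\sim k}\phi(e,A)^2\le\|u_{w_e}\|_2^2/q_k$. Thus $\Psi_n(u)\le6+\Lambda/n$.

The ratio between the YES and NO values of $\mathrm{VSR}^\star$ is therefore at least
$$
\sqrt{\Lambda/6}\quad\text{(full instance)},\qquad \Big(\frac1n+\frac6\Lambda\Big)^{-1/2}\quad\text{($n$-shot instance)}. \tag{10}
$$

**Step 7: Parameters.** For part 1 of Theorem 2.9, take $\Lambda=\lfloor\ln L/(C_0\ln7)\rfloor$ and $C'=12C_0\ln7$. If $\Lambda=0$, the claim is empty. Otherwise $7^N\le L$ and $6/\Lambda\le C'/\ln L$. For fixed $n$ and $L$, the construction takes polynomial time, so (10) proves the claim.

For part 3, use the full instance with $\Lambda=\lceil n_0^\delta\rceil$. Feige's reduction makes $n_0$ polynomial in the number of variables of the original 3SAT instance. For a small enough constant $\delta>0$, the size $2^{O(\Lambda\log n_0)}$ is thus subexponential in that number. Also $K\ge2^\Lambda$, so $\log K/\log\log K=O_\delta(\Lambda)$. A polynomial-time algorithm with factor $o(\sqrt{\log K/\log\log K})$ would resolve the first gap in (10). It would solve 3SAT in subexponential time. ∎

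### A.5 From lists to score boxes

Take a list instance with some nonempty list, in which all lists have size at most $e^\varepsilon$. Fix an integer $B\ge2\varepsilon+\ln(Km_{\max})$. Use the model $s(x)=x$ with $\ell_\infty$ perturbations of radius $\varepsilon$. Give an example with label $y$ and list $R$ the input
$$
x_y=0,\qquad x_i=-\varepsilon\ \ (i\in R),\qquad x_i=-B\ \ \text{otherwise}.
$$
It is classified correctly. We claim that
$$
\tfrac18\,\mathrm{VSR}^\star_{\rm list}\le\mathrm{VSR}^\star_{\rm box}\le2\,\mathrm{VSR}^\star_{\rm list}. \tag{11}
$$

For the upper bound, each unlisted option receives flow at most $e^{2\varepsilon-B}\le1/(Km_{\max})$. These flows contribute a matrix of norm at most $1/m_{\max}\le\mathrm{VSR}^\star_{\rm list}$. The flow on $R$ lies in the convex hull of $\{0\}\cup\{e_i:i\in R\}$, so the rest has norm at most $\mathrm{VSR}^\star_{\rm list}$.

For the lower bound, imitate the choice $i\in R$ by maximizing $s_i$ and minimizing all other scores. Then $\omega_i=e^\varepsilon$. The other listed weights sum to at most $|R|e^{-\varepsilon}\le1$, and the unlisted wrong-option weights sum to at most $1$. Hence $p_i\ge e^\varepsilon/(3+e^\varepsilon)\ge1/4$ and $g\ge1/2$. The resulting matrix dominates one eighth of the list matrix entrywise. This proves (11).

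The conversion loses a factor of at most $16$ in any gap. Taking $L=\lfloor e^\varepsilon\rfloor$ and $n=\varepsilon$ in part 1 proves part 2 of Theorem 2.9. Taking $\varepsilon=\lceil N\ln7\rceil$ for the full instance proves part 3 for boxes. ∎

## B Proofs for General Perturbations

Every $a\ge0$ with $a_y=0$ and $\|a\|_1\le1$ is a limit of flow vectors. To see this, suppose that its other entries are positive and $\|a\|_1<1$, and set $s_i=\ln a_i$ for $i\ne y$. The flow is then proportional to $a$. As $s_y$ varies, its total mass $g(1-p_y)$ takes every value in $(0,1)$. We may therefore specify instances directly by such vectors.

### B.1 Finite menus

**Upper bound.** Consider the program
$$
\max\ \sum_r\frac1{m_{y_r}}\sum_{a\in\mathcal A_r}\sum_ia_i\sqrt{X_{ra}t_i}
$$
over probability vectors $t,z$ and $X\ge0$ with $\sum_aX_{ra}\le z_{y_r}$. Taking the squared singular vectors of an optimal attack, with $X_{ra}=z_{y_r}\mathbf 1\{a=a_r\}$, shows that its value is at least $\mathrm{VSR}^\star$. Conversely,
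$$
\sum_a\sqrt{X_{ra}}\,\langle a,\sqrt t\rangle\le\sqrt{Lz_{y_r}}\,\max_a\langle a,\sqrt t\rangle .
$$
So its value is at most $\sqrt L\,\|H(\sqrt t)\|_2\le\sqrt L\,\mathrm{VSR}^\star$.

**Lower bound.** We use two published results.

- For every $\delta>0$ and every sufficiently large power of two $L$, it is NP-hard to distinguish projection games with alphabets of size at most $L$ and value at least $1/2$ from those of value at most $L^{-1+\delta}$ [19, Theorem 1.3].
- Every projection game satisfies $\operatorname{val}(G)\le\max_f\|Gf\|\le\sqrt{\operatorname{val}(G)}$, where $f$ ranges over indicators of assignments $W\to\Sigma$ [17, Claim 2.3].

Create a competitor for each $(v,\beta)$, and one source class with an example for each $w\in W$. Competitor classes have zero flow. The menu of $w$ contains, for each $\alpha\in\Sigma$, the vector
$$
a_{w,\alpha}(v,\beta)=\frac{\lceil\Pr_e(v_e=v)^{-1/2}\rceil}{2|E|}\ \Pr_e\big(w_e=w,\ v_e=v,\ \pi_e(\alpha)=\beta\big).
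$$
Its entries sum to at most $1$.

An attack is an assignment $f$, and its matrix has one nonzero column. The norm of this column lies between $\|Gf\|/(2|E||W|)$ and twice that number. The YES and NO values thus differ by a factor of at least $\frac14L^{(1-\delta)/2}$. For large $L$ this exceeds $(2L)^{1/2-\delta}$, which also covers menu sizes between consecutive powers of two. ∎

### B.2 Price queries

Let $n=K-1$, $\tau=2d+3$ and $\lambda=1/(\tau\sqrt n)$. Every class has one example, and only class $K$ has nonzero flow. Include each $i\in[n]$ in a set $T$ independently with probability $n^{-1/2}$. Compare the reachable sets
$$
\mathcal A^0=\{a\in\mathbb R_+^n:\|a\|_2\le\lambda\tau\},\qquad \mathcal A^T=\operatorname{conv}\big(\mathcal A^0\cup\{\lambda\mathbf 1_T\}\big).
$$
With probability $1-o(1)$, we have $\sqrt n/2\le|T|\le2\sqrt n$. On this event, both sets consist of vectors of mass at most $1$. Their values of $\mathrm{VSR}^\star$ then differ by a factor of at least $\sqrt{|T|}/\tau>K^{1/4}/(2\tau)$.

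Normalize a nonzero query $u\in\mathbb R^n_+$ to have unit norm. Unless $\sum_{i\in T}u_i\ge\tau$, both sets have the same unique answer $\lambda\tau u$.

Put $\theta=\frac12\ln n$. Since $e^{\theta x}-1\le\theta x+e^\theta x^2$ on $[0,1]$,
$$
\mathbb E\exp\Big(\theta\sum_{i\in T}u_i\Big)\le\exp\Big(n^{-1/2}\big(\theta\|u\|_1+e^\theta\big)\Big)\le e^{\theta+1}.
$$
Markov's inequality gives $\Pr(\sum_{i\in T}u_i\ge\tau)\le e\,n^{-d-1}$.

Fix the algorithm's random bits. Its queries on $\mathcal A^0$ do not depend on $T$. A union bound over these $K^d$ queries shows that its outputs on $\mathcal A^0$ and $\mathcal A^T$ agree with probability $1-o(1)$. The two ranges of correct outputs are disjoint, so it cannot succeed with probability $2/3$ on both. ∎

## C Discussions and Limitations

**Population risk.** Suppose that the model is fixed independently of an i.i.d. sample, and condition on the class counts. Let $u$ maximize the population version of (1), and let $v\ge0$ be a unit vector in the direction of the population value of $H(u)$. The sample quantity $\langle v,H(u)\rangle\le\mathrm{Cert}$ is a sum of independent terms whose squared ranges add to at most $1/\min_jm_j$. By Hoeffding's inequality, with probability at least $1-\delta$, the population spectral risk of every allowed perturbation rule is at most
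$$
\mathrm{Cert}+\sqrt{\frac{\ln(1/\delta)}{2\min_jm_j}}.
$$

**Score space and input space.** Verified intervals can contain scores that no input perturbation produces. The certificate remains valid, but its tightness refers to the boxes. Theorem 2.10 shows that no comparable guarantee holds for arbitrary reachable sets.

**Constants and remaining gaps.** The constant $150$ is not optimized. For the class counts in [1], the guaranteed factor for boxes exceeds $K^{1/4}$, although the certificate and attack always give a computable interval for the given instance. The bounds match up to constants in $\varepsilon$ and in the list size, and exactly in the number of examples per class for lists. In terms of $K$ alone, a factor $\sqrt{\log\log K}$ remains. We ran no experiments on trained models.
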